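\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fS}{\mathfrak S}
\newcommand{\tA}{\tilde A}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\step}[1]{\medskip\noindent\underline{\bf Step #1.}}

\begin{document}

\title[Dominating semigroups as boundary feedback systems]{Dominating semigroups as boundary feedback systems under Greiner's condition and application to heat equations with nonlocal Robin conditions}
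\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a positive boundary control system $\dot z=\tA z$, $Gz=v$ on Banach lattices. We assume that the boundary space $V$ carries the order induced by the Dirichlet operators $D_\la$, and that Greiner's condition $\|D_\la\|=O(1/\la)$ holds. Known theorems say when a positive feedback $Gz=\Gamma z$ defines a semigroup. We ask whether every semigroup that solves the same equation and dominates the unperturbed one arises in this way. We prove that it does if its boundary values are $L^1$-admissible or if $V$ has no sublattice isomorphic to $c_0$. The feedback is unique among positive ones with zero feedthrough, and it satisfies the spectral small-gain condition. Hence $L^p$-admissible positive feedbacks with zero feedthrough correspond bijectively to dominating semigroups with $L^p$-admissible boundary values, for $1<p<\infty$, and also for $p=1$ if $V$ has no sublattice isomorphic to $\ell^1$. Both conditions on $V$ are sharp, and for quasi-contractive semigroups on $L^1$-spaces Greiner's condition is necessary. As an application, we describe all heat semigroups on $L^1$ of a smooth bounded domain that dominate the Neumann semigroup.
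\end{abstract}
\maketitle

\section{Introduction}

Since the work of Greiner \cite{Gr}, nonlocal boundary conditions, delays and network couplings have often been treated as perturbations of the domain of a generator. The model is
\begin{equation}\label{sys}
\begin{cases}
\dot z(t)=\tA z(t), & t>0,\qquad z(0)=z_0,\\
Gz(t)=\Gamma z(t)+Ku(t), & t>0.
\end{cases}
\end{equation}
Here $\tA$ acts in a state space $X$, the operators $G,\Gamma$ map $D(\tA)$ into a boundary space $V$, and $K$ is a bounded operator from an input space $U$ into $V$. One assumes that $\tA|_{\ker G}$ generates a semigroup $T$, and asks whether
\[
A_\Gamma:=\tA|_{\ker(G-\Gamma)}
\]
does too. General answers come from feedback theory \cite{ABE,HMR,Sta,WF}. For positive systems there are more explicit ones \cite{BE,EZZ,EZZL,GT}. They involve the Dirichlet operator $D_\la$, which assigns to $v\in V$ the solution of $\tA z=\la z$, $Gz=v$.

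Our starting point is the theorem of El Gantouh, Zheng and Zhu \cite[Thm.~2.1]{EZZ}. They assume that $T$ and $D_\la$ are positive and that $\la D_\la$ stays bounded as $\la\to\infty$, which is Greiner's condition. They state that $A_\Gamma$ generates a positive semigroup whenever
\begin{itemize}
\item[(a)] $\Gamma$ is positive;
\item[(b)] $\Gamma$ has zero feedthrough, that is, $\Gamma D_\la\to0$ weakly as $\la\to\infty$; and
\item[(c)] $\Gamma$ is $L^p$-admissible for $T$ for some $p\in[1,\infty)$.
\end{itemize}
The semigroups so obtained dominate $T$, and their generators are restrictions of $\tA$. We study the converse question: \emph{does every semigroup with these two properties come from such a feedback?}

It is easy to write the domain of such a generator as $\ker(G-\Gamma)$ for some $\Gamma$. The difficulty is to make $\Gamma$ positive, and this is not always possible. For the heat equation on $(0,1)$ with $G$ the Dirichlet trace, the Neumann semigroup dominates $T$. But a positive $\Gamma$ is continuous for the supremum norm, so it can agree with $G$ on the Neumann domain only if $\Gamma=G$.

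Converse results are known in two other settings. For sub-Markovian chains with finitely many boundary points they belong to Feller's boundary theory \cite{Chung,Feller,Reuter}, where Greiner's condition has a counterpart in the distinction between nonsticky and sticky boundary points. For symmetric forms, Arendt and Warma \cite{AW} and Akhlil \cite{Akh} describe semigroups lying between the Dirichlet and the Neumann semigroup. We know of no converse for the boundary perturbation theorems on Banach lattices, where $V$ may be infinite-dimensional and neither symmetry nor contractivity is available.

Our main result, Theorem \ref{T1}, is such a converse. We assume Greiner's condition and that the operators $D_\la$ determine the order of $V$. We then recover $\Gamma$ from the semigroup by an explicit formula, provided that $G$ is $L^1$-admissible for that semigroup or that $V$ has no sublattice isomorphic to $c_0$. The main step is to show that a certain strong limit of invertible positive operators is again invertible. Theorem \ref{T2} turns this into order isomorphisms between classes of feedbacks and classes of semigroups.

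Theorem \ref{T3} concerns the necessity of the hypotheses. It also shows that \cite[Thm.~2.1]{EZZ} needs a restriction when $p=1$; the small-time estimate in its proof is obtained only for $p>1$. At $p=1$, the generation statement holds for all systems with boundary space $V$ if and only if $V$ has no sublattice isomorphic to $\ell^1$. The application in \cite{EZZ} has $V=\R^6$ and is not affected.

The results are stated in Section \ref{S2}. Section \ref{S3} collects the tools and Section \ref{S4} contains the proofs. Section \ref{S5} treats heat semigroups that dominate the Neumann semigroup, together with their input-to-state stability (ISS). Section \ref{S6} concludes, and Appendix \ref{App} constructs the system used in two counterexamples.

\medskip
\noindent\textbf{Notation.} Banach lattices are real, and spectra refer to complexifications. We write $E_+$ for the positive cone of $E$, $r(\cdot)$ for the spectral radius, $\omega_0(\cdot)$ for the growth bound, $R(\la,A)=(\la-A)^{-1}$, and $\hat u$ for the Laplace transform. The parameters $\la,\mu,\nu$ are real. An AL-space is a Banach lattice whose norm is additive on the positive cone.

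We say that a Banach lattice $V$ \emph{contains} $c_0$ (or $\ell^1$) if it has a closed sublattice that is lattice isomorphic to $c_0$ (or $\ell^1$). We use the following facts \cite[Thms.~4.60, 4.69, 4.71]{AB}. The lattice $V$ does not contain $c_0$ if and only if every increasing norm-bounded sequence in $V_+$ converges; this holds for AL-spaces. It contains $\ell^1$ if and only if $V'$ has a subspace isomorphic to $c_0$. It is reflexive if and only if it contains neither $c_0$ nor $\ell^1$.

\section{Main results}\label{S2}

Let $X$ and $V$ be Banach lattices. Let $\tA:Z\subset X\to X$ and $G:Z\to V$ be linear, and put
\[
\|z\|_Z:=\|z\|+\|\tA z\|+\|Gz\|,\qquad Z_+:=Z\cap X_+.
\]

\begin{assumption}\label{A1}\leavevmode
\begin{itemize}
\item[(i)] $A:=\tA|_{\ker G}$ generates a positive $C_0$-semigroup $T$ on $X$.
\item[(ii)] $Z$ is complete and $G$ is surjective.
\item[(iii)] A vector $v\in V$ is positive if and only if $D_\la v\ge0$ for all $\la>\omega_0(T)$.
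\end{itemize}
\end{assumption}

By (i) and (ii), the map $(\la-\tA,G):Z\to X\times V$ is an isomorphism for $\la>\omega_0(T)$. Thus the Dirichlet operator $D_\la\in\cL(V,Z)$ in (iii) is well defined.

\begin{assumption}[Greiner's condition]\label{A2}
$\limsup_{\la\to\infty}\la\|D_\la\|_{\cL(V,X)}<\infty$.
\end{assumption}

\begin{remark}
In \cite{EZZ}, $\tA$ is closed and $G$ is continuous for the graph norm. Completeness of $Z$ is weaker, and it allows Neumann problems in several dimensions. The ``if'' part of (iii) is not assumed in \cite{EZZ}. It is automatic when $G$ is positive. A converse theorem needs a condition of this kind, because the family of dominating semigroups does not depend on the order of $V$.
\end{remark}

Let $S$ be a $C_0$-semigroup whose generator $A_S$ is a restriction of $\tA$. By the closed graph theorem, $D(A_S)$ embeds continuously in $Z$. An operator $P\in\cL(Z,V)$ is \emph{$L^p$-admissible for $S$} if there is $\gamma>0$ with
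\begin{equation}\label{adm}
\|PS(\cdot)x\|_{L^p(0,1;V)}\le\gamma\|x\|,\qquad x\in D(A_S).
\end{equation}
If $S$ and $P|_{D(A_S)}$ are positive, it suffices to check \eqref{adm} for $x\ge0$. Indeed, one can let $n\to\infty$ in $|PS(t)nR(n,A_S)x|\le PS(t)nR(n,A_S)|x|$.

\begin{definition}
Let $1\le p<\infty$.
\begin{itemize}
\item[(i)] $\fG$ is the set of positive $\Gamma\in\cL(Z,V)$ such that $\Gamma D_\la v\to0$ weakly as $\la\to\infty$ for every $v\in V$. The subset $\fG_p$ consists of those $\Gamma$ that are $L^p$-admissible for $T$.
\item[(ii)] $\fS$ is the set of $C_0$-semigroups $\cT$ on $X$ whose generator is a restriction of $\tA$ and which satisfy $\cT(t)\ge T(t)$ for all $t\ge0$. The subset $\fS_p$ consists of those $\cT$ for which $G$ is $L^p$-admissible.
\end{itemize}
\end{definition}

Thus $\fG_p$ is the class of feedbacks considered in \cite{EZZ}. Our first result recovers the feedback from the semigroup.

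\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\cT\in\fS$ have generator $\cA$. Suppose that $\cT\in\fS_1$ or that $V$ does not contain $c_0$. Then there is exactly one $\Gamma\in\fG$ with $\cA=A_\Gamma$, namely
\begin{equation}\label{formula}
\Gamma z=\lim_{\mu\to\infty}G\mu R(\mu,\cA)z,\qquad z\in Z.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $r(\Gamma D_\la)<1$ for every $\la>\omega_0(\cT)$.
\item[(b)] If $\cT\in\fS_p$, then $\Gamma\in\fG_p$.
\item[(c)] The pair $(\tA,G-\Gamma)$ again satisfies Assumptions \ref{A1} and \ref{A2}. For $z_0\in X$ and $u\in L^1_{loc}(\R_+;U)$, the mild solution of \eqref{sys} belongs to $C(\R_+;X)$. For each $\omega>\omega_0(\cT)$ there is $c>0$, independent of $z_0$ and $u$, such that
\begin{equation}\label{est}
\|z(t)\|\le ce^{\omega t}\|z_0\|+c\int_0^te^{\omega(t-s)}\|Ku(s)\|\dd s,\qquad t\ge0.
\end{equation}
\end{itemize}
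\end{theorem}

The second result identifies the feedbacks that occur.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. In each of the following cases, $A_\Gamma$ generates a semigroup $T_\Gamma$ for every $\Gamma$ in the first set, and $\Gamma\mapsto T_\Gamma$ is a bijection
\begin{itemize}
\item[(a)] from $\fG_p$ onto $\fS_p$, if $1<p<\infty$;
\item[(b)] from $\fG_1$ onto $\fS_1$, if $V$ does not contain $\ell^1$;
\item[(c)] from $\{\Gamma\in\fG: r(\Gamma D_\la)<1\text{ for some }\la>\omega_0(T)\}$ onto $\fS$, if $V$ is an AL-space.
\end{itemize}
In each case, $\Gamma_1\le\Gamma_2$ if and only if $T_{\Gamma_1}(t)\le T_{\Gamma_2}(t)$ for all $t\ge0$. In case {\rm(c)}, for $\la>\omega_0(T)$,
\begin{equation}\label{growth}
\omega_0(T_\Gamma)<\la\iff r(\Gamma D_\la)<1.
\end{equation}
\end{theorem}

\begin{remark}
The generation statement in (a) is that of \cite[Thm.~2.1]{EZZ}. The one in (c) follows the argument of Desch and Voigt \cite{Voigt}; versions of it and of \eqref{growth}, under other hypotheses, are in \cite{BE,EZZL,GT}. What is new in these two cases is the bijectivity and the recovery of the order.

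In (b) the generation statement also needs an additional argument. The geometric mechanism is known from automatic improvements of $L^1$-admissibility under conditions on the \emph{state} space; see \cite{AGPS} and \cite[Prop.~2.2]{PS}. We apply it to the step response, so that $X$ is unrestricted. None of the generation statements uses the ``if'' part of Assumption \ref{A1}(iii).
\end{remark}

\begin{theorem}\label{T3}\leavevmode
\begin{itemize}
\item[(a)] Let Assumption \ref{A1} hold, let $X$ be an AL-space, and suppose that $\|T(t)\|\le e^{\omega t}$ for some $\omega\in\R$ and all $t\ge0$. Then Assumption \ref{A2} holds if and only if every $\cT\in\fS_1$ is generated by $A_\Gamma$ for some positive $\Gamma\in\cL(Z,V)$.
\end{itemize}
Furthermore, every Banach lattice $V$ is the boundary space of a system satisfying Assumptions \ref{A1} and \ref{A2}, with $\tA$ closed, for which the following hold.
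\begin{itemize}
\item[(b)] If $V$ contains $c_0$, there is $\cT\in\fS$ whose generator is not $A_\Gamma$ for any $\Gamma\in\fG$.
\item[(c)] If $V$ contains $\ell^1$, there is $\Gamma\in\fG_1$ such that $A_\Gamma$ does not generate a $C_0$-semigroup.
\end{itemize}
\end{theorem}

\begin{remark}
It follows that the reflexive lattices are exactly the boundary spaces for which, in every system satisfying Assumptions \ref{A1} and \ref{A2}, each $\cT\in\fS$ comes from some $\Gamma\in\fG$ and each $\Gamma\in\fG_1$ yields a semigroup. The state space, in contrast, cannot be reflexive when $V\ne\{0\}$ \cite[Rem.~2.1]{EZZ}.
\end{remark}

\section{Preliminaries on positive boundary systems}\label{S3}

Assumption \ref{A1} is in force throughout this section. Replacing $\tA$ by $\tA-\omega$ multiplies the semigroups by $e^{-\omega t}$, replaces $D_\la$ by $D_{\la+\omega}$, and preserves all hypotheses. We call this \emph{rescaling}.

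\subsection{Stationary results}
For $z\in Z$ and $\la,\mu>\omega_0(T)$ we have
\begin{align}
z&=R(\mu,A)(\mu-\tA)z+D_\mu Gz,\label{dec}\\
D_\la-D_\mu&=(\mu-\la)R(\mu,A)D_\la=(\mu-\la)R(\la,A)D_\mu.\label{res}
\end{align}
By \eqref{res}, $D_\mu$ decreases in $\mu$ and tends to $0$ strongly in $\cL(V,X)$. If $P\in\cL(Z,V)$ and $I-PD_\la$ is invertible, then \eqref{dec} shows that $\la\in\rho(A_P)$ and
\begin{equation}\label{krein}
R(\la,A_P)=R(\la,A)+D_\la(I-PD_\la)^{-1}PR(\la,A).
\end{equation}
Part (a) of the next lemma is taken from the proof of \cite[Thm.~2.2]{EZZ}.

\begin{lemma}\label{Lbasic}
The following hold as $\mu\to\infty$.
\begin{itemize}
\item[(a)] If $\Gamma\in\fG$, then $\Gamma D_\mu\to0$ strongly, and $\Gamma\mu R(\mu,A)z\to\Gamma z$ for all $z\in Z$.
\item[(b)] If $w_\mu\to w$ in $V$ and $D_\mu w_\mu\ge0$ for all large $\mu$, then $w\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
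(a) For $v\ge0$, the family $\Gamma D_\mu v$ decreases and is weakly null, so it is norm null by Dini's theorem. By \eqref{dec}, $\mu R(\mu,A)z=z+R(\mu,A)\tA z-D_\mu Gz$. The middle term tends to $0$ in $D(A)$, and the claim follows.

(b) For every $\la>\omega_0(T)$ we have $0\le(\mu-\la)R(\la,A)D_\mu w_\mu=(D_\la-D_\mu)w_\mu\to D_\la w$. Now apply Assumption \ref{A1}(iii).
\end{proof}

A strong limit of invertible operators need not be surjective, even if the inverses are uniformly bounded. The following order condition excludes this.

\begin{lemma}\label{Linv}
Let $(M_\mu)_{\mu\ge\mu_0}$ be a bounded family of invertible operators on $V$ with $M_\mu\ge0$ and $M_\mu^{-1}\le I$. Suppose that $M_\mu\to M$ strongly as $\mu\to\infty$. Then $M$ is invertible, $M_\mu^{-1}\to M^{-1}$ strongly, and $r(I-M^{-1})<1$.
\end{lemma}

\begin{proof}
Put $c:=\sup_\mu\|M_\mu\|$ and $Q_\mu:=I-M_\mu^{-1}\ge0$. For every $n$,
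\begin{equation}\label{partial}
0\le\sum_{k=0}^{n-1}Q_\mu^k=M_\mu(I-Q_\mu^n)\le M_\mu.
\end{equation}
Hence $\|Q_\mu^k\|\le c$ for all $k$, and $\|M_\mu^{-1}\|\le1+c$. For $0\le\theta<1$, the Neumann series and \eqref{partial} give $0\le(I-\theta Q_\mu)^{-1}\le M_\mu$. Therefore
\[
\theta I+(1-\theta)M_\mu=M_\mu(I-\theta Q_\mu)
\]
has an inverse of norm at most $c(1+c)$. Letting $\mu\to\infty$, and using continuity at $\theta=1$, we obtain
\[
\|v\|\le c(1+c)\,\|(\theta I+(1-\theta)M)v\|,\qquad v\in V,\ \theta\in[0,1].
\]
The operator at $\theta=1$ is invertible, so $M$ is invertible by the method of continuity. Next, $M_\mu^{-1}-M^{-1}=M_\mu^{-1}(M-M_\mu)M^{-1}\to0$ strongly. Thus $Q:=I-M^{-1}$ is positive, and \eqref{partial} holds for $Q$ and $M$. This gives $r(Q)\le1$. The spectral radius of a positive operator belongs to its spectrum, and $1\notin\sigma(Q)$, so $r(Q)<1$.
\end{proof}

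\subsection{Input maps and step responses}
In this subsection we also impose Assumption \ref{A2} and, after rescaling, $\omega_0(T)<0$. Put $N:=\sup_{t\ge0}\|T(t)\|$ and $\kappa:=\sup_{n\ge1}\|nD_n\|_{\cL(V,X)}$.

Greiner's condition implies that the control operator $B=-A_{-1}D_0$ is $L^1$-admissible \cite{DS}. We recall the argument in the form needed here. Since $nD_n=-AnR(n,A)D_0$ by \eqref{res},
\[
\int_0^hT(s)nD_nv\dd s=(I-T(h))nR(n,A)D_0v\longrightarrow(I-T(h))D_0v
\]
uniformly in $h\ge0$. In particular,
\begin{equation}\label{lip}
(I-T(h))D_0\ge0,\qquad\|(I-T(h))D_0\|_{\cL(V,X)}\le N\kappa h.
\end{equation}
Moreover, the limit
\begin{equation}\label{Phi}
\Phi_tu:=\lim_{n\to\infty}\int_0^tT(t-s)nD_nu(s)\dd s
\end{equation}
exists uniformly in $t$ for step functions $u$. The integrals are bounded by $N\kappa\|u\|_{L^1}$, so the same is true for all $u\in L^1(\R_+;V)$. Hence $\Phi_t$ is positive, and $t\mapsto\Phi_tu$ is bounded and continuous. By \eqref{res}, its Laplace transform is $D_\la\hat u(\la)$. As $nD_n=nR(n,A_{-1})B$, this is the usual input map $\int_0^tT_{-1}(t-s)Bu(s)\dd s$. The \emph{mild solution} of $\dot z=\tA z$, $Gz=u$ is $T(t)z_0+\Phi_tu$. That of \eqref{sys} is defined in the same way from the pair $(\tA,G-\Gamma)$.

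Let $P\in\cL(Z,V)$ be $L^1$-admissible for $T$. Since $\omega_0(T)<0$, the map $x\mapsto PT(\cdot)x$ extends to $\Psi\in\cL(X,L^1(\R_+;V))$, with
\[
(\Psi x)(\cdot+h)=\Psi T(h)x,\qquad\widehat{\Psi x}(\la)=PR(\la,A)x.
\]
For $0<\tau\le\infty$, let $\gamma(\tau)$ be the norm of $\Psi$ as an operator into $L^1(0,\tau;V)$. The next lemma is a form of the classical principle that translation-invariant operators on $L^1$ are given by measures; compare the discussion of regularity in \cite[Sect.~5.6]{Sta}.

\begin{lemma}\label{Lstep}
For every $v\in V$, the function $PD_0v-\Psi D_0v$ has a unique right-continuous representative $s_v:[0,\infty)\to V$. Its variation on $[0,\tau)$ is at most $N\kappa\gamma(\tau)\|v\|$. Moreover,
\[
\la\hat s_v(\la)=PD_\la v\quad(\la>0),\qquad\lim_{\la\to\infty}PD_\la v=s_v(0).
\]
\end{lemma}

\begin{proof}
Let $f:=PD_0v-\Psi D_0v$. Then
\begin{equation}\label{incr}
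f(\cdot+h)-f=\Psi(I-T(h))D_0v.
\end{equation}
By \eqref{lip}, the averages $h^{-1}\int_t^{t+h}f$ have variation at most $N\kappa\gamma(\tau)\|v\|$ on $[0,\tau)$. They converge to $f$ on the set $E$ of Lebesgue points, so $f|_E$ obeys the same bound. Hence $f|_E$ has a right limit $s_v(t)$ at every $t\ge0$. The function $s_v$ is right-continuous, obeys the same bound, and agrees with $f$ at all but countably many points of $E$. By \eqref{res}, $\la\hat s_v(\la)=PD_0v-P\la R(\la,A)D_0v=PD_\la v$. The limit follows because $s_v$ is bounded and continuous at $0$.
\end{proof}

Now take $P=\Gamma\in\fG_1$, so that $s_v(0)=0$, and extend $s_v$ by zero to $t<0$. Let $\varrho_v$ be the finite measure on $(0,\infty)$ such that $\varrho_v((a,b])$ is the variation of $s_v$ on $[a,b]$. For $\omega\ge0$ put
\[
L^1_\omega:=L^1(\R_+,e^{-\omega t}\mathrm dt;V),\qquad\eta(\omega):=\sup_{\|v\|\le1}\int e^{-\omega t}\dd\varrho_v(t).
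\]

\begin{proposition}\label{Pgen}
Let $\Gamma\in\fG_p$ with $1\le p<\infty$, and let $\omega\ge0$. There is a unique operator $F_\omega\in\cL(L^1_\omega)$ with $\widehat{F_\omega u}(\la)=\Gamma D_\la\hat u(\la)$ for $\la\ge\omega$. It is positive, and both $\|F_\omega\|$ and $\|\Gamma D_\omega\|$ are at most $\eta(\omega)$. If $r(F_\omega)<1$ and $r(\Gamma D_\omega)<1$, then $A_\Gamma$ generates a semigroup $\cT\in\fS_p$ with $\omega_0(\cT)\le\omega$.
\end{proposition}

\begin{proof}
For $u=\mathbf 1_{[a,b)}v$ put $(F_\omega u)(t):=s_v(t-a)-s_v(t-b)$. This function has the required Laplace transform, so $F_\omega$ extends linearly to step functions. Since $\|(F_\omega u)(t)\|\le\varrho_v((t-b,t-a])$, Fubini's theorem gives $\|F_\omega u\|_{L^1_\omega}\le\eta(\omega)\|u\|_{L^1_\omega}$. The bound passes to sums over disjoint intervals, and then to $L^1_\omega$ by density. Evaluating the Laplace transform at $\omega$ gives $\|\Gamma D_\omega\|\le\|F_\omega\|$. For $v\ge0$, the function $s_v$ is increasing by \eqref{lip} and \eqref{incr}. Hence $F_\omega\ge0$.

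For the last assertion we rescale so that $\omega=0$; multiplication by $e^{-\omega t}$ carries $F_\omega$ into the operator $F_0$ of the rescaled system. Following \cite{ABE,WF}, define
\[
\cT(t)x:=T(t)x+\Phi_t(I-F_0)^{-1}\Psi x.
\]
This family is bounded and strongly continuous, and $\cT(t)\ge T(t)$. For $\la>0$ we have $0\le\Gamma D_\la\le\Gamma D_0$, so $r(\Gamma D_\la)<1$. By \eqref{krein}, the Laplace transform of $\cT$ is $R(\la,A_\Gamma)$. A strongly continuous family whose Laplace transform is the resolvent of an operator is the $C_0$-semigroup generated by that operator \cite[Thm.~3.1.7]{ABHN}. Thus $\cT\in\fS$.

As in \cite{EZZ}, let $\Gamma_n:=\Gamma nR(n,A)\in\cL(X,V)$. By \eqref{adm}, $\|\Gamma_nT(\cdot)x\|_{L^p(0,1;V)}\le\gamma N\|x\|$ for all $x\in X$. Minkowski's inequality and Fatou's lemma, applied to \eqref{Phi}, give $\|\Gamma_n\Phi_\cdot u\|_{L^p(0,1;V)}\le\gamma N\kappa\|u\|_{L^1}$. So $\|\Gamma_n\cT(\cdot)x\|_{L^p(0,1;V)}\le c\|x\|$ with $c$ independent of $n$. For $x\in D(A_\Gamma)$, Lemma \ref{Lbasic}(a) gives $\Gamma_n\cT(t)x\to\Gamma\cT(t)x=G\cT(t)x$. By Fatou's lemma, $\cT\in\fS_p$.
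\end{proof}

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{T1}}
All parameters $\la,\mu,\nu$ in this proof exceed $\omega_0(\cT)$, which is at least $\omega_0(T)$. Put $\psi_\la:=GR(\la,\cA)\in\cL(X,V)$. By \eqref{dec},
\begin{equation}\label{RR}
R(\la,\cA)=R(\la,A)+D_\la\psi_\la.
\end{equation}
For $x\in X$ we have $R(\mu,\cA)x\to0$ in $D(\cA)$. Hence $\psi_\mu\to0$ strongly as $\mu\to\infty$.

\step1 \emph{$G$ is positive on $D(\cA)$, and so $\psi_\la\ge0$.}

Let $0\le x\in D(\cA)$ and $w_\mu:=\mu\psi_\mu x$. Since $\mu R(\mu,\cA)x\to x$ in $D(\cA)$, we have $w_\mu\to Gx$. Domination and \eqref{RR} give $D_\mu w_\mu\ge0$. By Lemma \ref{Lbasic}(b), $Gx\ge0$. This step uses only Assumption \ref{A1} and $\cT\in\fS$.

It follows that $|n\psi_nT(t)x|\le n\psi_n\cT(t)|x|=G\cT(t)nR(n,\cA)|x|$. If $\cT\in\fS_p$, Fatou's lemma therefore yields
\begin{equation}\label{fatou}
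\int_0^1\liminf_{n\to\infty}\|n\psi_nT(t)x\|^p\dd t\le\gamma^p\|x\|^p,\qquad x\in X.
\end{equation}

\step2 \emph{A family of boundary operators with kernel $D(\cA)$.}

Define $\Upsilon_\la:=G-\psi_\la(\la-\tA)\in\cL(Z,V)$. For $z\in Z$, the vector $z-R(\la,\cA)(\la-\tA)z$ lies in $\ker(\la-\tA)$ and has boundary value $\Upsilon_\la z$. Thus
\[
z-D_\la\Upsilon_\la z=R(\la,\cA)(\la-\tA)z\in D(\cA),\qquad\ker\Upsilon_\la=D(\cA).
\]
Applying $\Upsilon_\la$ to $z-D_\mu\Upsilon_\mu z\in D(\cA)$, we get
\begin{equation}\label{cocycle}
\Upsilon_\la=M_{\la,\mu}\Upsilon_\mu,\qquad\text{where}\quad M_{\la,\mu}:=\Upsilon_\la D_\mu=I+(\mu-\la)\psi_\la D_\mu.
\end{equation}
Consequently $M_{\la,\mu}M_{\mu,\nu}=M_{\la,\nu}$ and $M_{\la,\la}=I$. For $\la\le\mu\le\nu$, Step 1 now gives
\begin{equation}\label{order}
I\le M_{\la,\mu}\le M_{\la,\nu},\qquad M_{\la,\mu}^{-1}=M_{\mu,\la}\le I.
\end{equation}
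By Assumption \ref{A2}, $c_\la:=\sup_{\mu\ge\la}\|M_{\la,\mu}\|<\infty$.

\step3 \emph{The strong limit $M_\la:=\lim_{\mu\to\infty}M_{\la,\mu}$ exists.}

The operator $M_\la-I$ is an analogue of the energy functional of potential theory \cite{Getoor}. If $V$ does not contain $c_0$, the limit exists because $M_{\la,\mu}v$ is increasing and bounded for $v\ge0$.

Suppose instead that $\cT\in\fS_1$. For $x\in D(A)$, \eqref{cocycle} gives $\Upsilon_\la x=-M_{\la,n}(n\psi_nx-\psi_nAx)$, whence
\[
\|\Upsilon_\la x\|\le c_\la\liminf_{n\to\infty}\|n\psi_nx\|.
\]
Replacing $x$ by $T(t)x$ and using \eqref{fatou}, we see that $\Upsilon_\la$ is $L^1$-admissible for $T$. After rescaling, Lemma \ref{Lstep} with $P=\Upsilon_\la$ shows that $M_{\la,\mu}v=\Upsilon_\la D_\mu v$ converges for every $v\in V$.

\step4 \emph{Construction of $\Gamma$.}

By \eqref{order} and Lemma \ref{Linv}, $M_\la$ is invertible, $r(I-M_\la^{-1})<1$, and
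\[
\Upsilon_\mu=M_{\la,\mu}^{-1}\Upsilon_\la\longrightarrow M_\la^{-1}\Upsilon_\la=:\Upsilon\qquad\text{strongly as }\mu\to\infty.
\]
The left-hand side does not involve $\la$, so $\Upsilon$ is independent of $\la$. Put $\Gamma:=G-\Upsilon$. Then $\ker(G-\Gamma)=D(\cA)$, and
\[
\Gamma z=\lim_{\mu\to\infty}\psi_\mu(\mu-\tA)z=\lim_{\mu\to\infty}\mu\psi_\mu z.
\]
This is \eqref{formula}, and it shows that $\Gamma\ge0$. Next, $I-\Gamma D_\mu=M_\la^{-1}M_{\la,\mu}\to I$ strongly, so $\Gamma\in\fG$. Taking $\mu=\la$ gives $\Gamma D_\la=I-M_\la^{-1}$, which proves (a). Assertion (b) follows from \eqref{formula} and \eqref{fatou}.

\step5 \emph{Uniqueness and assertion {\rm(c)}.}

Let $\Gamma'\in\fG$ satisfy $A_{\Gamma'}=\cA$. By \eqref{RR}, for $z\in Z$,
\[
\mu\psi_\mu z=\Gamma'\mu R(\mu,\cA)z=\Gamma'\mu R(\mu,A)z+\Gamma'D_\mu(\mu\psi_\mu z).
\]
The left-hand side tends to $\Gamma z$. By Lemma \ref{Lbasic}(a), the right-hand side then tends to $\Gamma'z$. So $\Gamma'=\Gamma$.

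Since $\Upsilon D_\la M_\la=I$, the operator $\Upsilon=G-\Gamma$ is surjective and has Dirichlet operator $D_\la M_\la\ge0$. The identity $Gz=\psi_\la(\la-\tA)z+M_\la\Upsilon z$ shows that $\Upsilon$ and $G$ define equivalent norms on $Z$. The operators $M_\la=\sum_{k\ge0}(\Gamma D_\la)^k$ decrease in $\la$, so Assumption \ref{A2} is inherited. Also $M_\mu v=v+M_\mu\Gamma D_\mu v\to v$. By Lemma \ref{Lbasic}(b), if $D_\mu M_\mu v\ge0$ for all $\mu$, then $v\ge0$. Thus $(\tA,\Upsilon)$ satisfies both assumptions. Continuity of the mild solution and \eqref{est} follow from \eqref{Phi}, applied to this pair after rescaling by $\omega$. \qed

\subsection{Proof of Theorem \ref{T2}}\leavevmode

\step1 \emph{Generation in cases {\rm(a)} and {\rm(b)}.}

Rescale so that $\omega_0(T)<0$, and put $\delta(\tau):=\sup_{\|v\|\le1}\varrho_v((0,\tau))$. By Lemma \ref{Lstep}, $\delta(\tau)\le N\kappa\gamma(\tau)$. We claim that $\delta(\tau)\to0$ as $\tau\to0$. In case (a) this follows from H\"older's inequality, which gives $\gamma(\tau)=O(\tau^{1-1/p})$.

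In case (b), suppose that $\delta(\tau)>\varepsilon>0$ for all $\tau>0$. Each $\varrho_v((0,\tau))$ is the supremum of the variations of $s_v$ on compact subintervals of $(0,\tau)$. So we can choose recursively unit vectors $v_k$ and intervals $[a_k,b_k]\subset(0,\infty)$, with $b_{k+1}<a_k$, on which $s_{v_k}$ has variation greater than $\varepsilon$. Choose finite partitions $(t_{k,j})_j$ of these intervals and unit functionals $\xi_{k,j}\in V'$ such that
\[
\phi_k(v):=\sum_j\langle s_v(t_{k,j})-s_v(t_{k,j-1}),\xi_{k,j}\rangle
\]
satisfies $\phi_k(v_k)>\varepsilon$. The $\phi_k$ are linear, by uniqueness of $s_v$. Since the intervals are disjoint,
\[
\sum_k|\phi_k(v)|\le\delta(\infty)\|v\|,\qquad v\in V.
\]
Thus all finite sums $\sum\pm\phi_k$ are uniformly bounded in $V'$, while $\|\phi_k\|>\varepsilon$. By the Bessaga--Pe\l czy\'nski theorem \cite{BP}, a Banach space with such a sequence has a subspace isomorphic to $c_0$. Hence $V$ contains $\ell^1$, a contradiction. The claim is proved.

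Since $\eta(\omega)\le\delta(\tau)+e^{-\omega\tau}\delta(\infty)$, we get $\eta(\omega)<1$ for large $\omega$. By Proposition \ref{Pgen}, $A_\Gamma$ generates a semigroup in $\fS_p$, with $p=1$ in case (b).

\step2 \emph{Generation in case {\rm(c)}.}

For $0\le x\in D(A)$, additivity of the norm of $V$ gives
\[
\int_0^1\|\Gamma T(t)x\|\dd t=\Big\|\Gamma\int_0^1T(t)x\dd t\Big\|\le c\|x\|.
\]
So $\Gamma\in\fG_1$. Let $r(\Gamma D_\la)<1$, and rescale so that $\la=0$. For $0\le u\in L^1(\R_+;V)$,
\[
\|F_0^ku\|_{L^1}=\|(\Gamma D_0)^k\hat u(0)\|\le\|(\Gamma D_0)^k\|\,\|u\|_{L^1}.
\]
As $F_0$ is positive, $r(F_0)\le r(\Gamma D_0)<1$. Proposition \ref{Pgen} gives $T_\Gamma\in\fS$ and, undoing the rescaling, $\omega_0(T_\Gamma)\le\la$. The map $\la\mapsto\Gamma D_\la$ is norm continuous and the spectral radius is upper semicontinuous. So the argument applies to a slightly smaller $\la$, and $\omega_0(T_\Gamma)<\la$. The other implication in \eqref{growth} is Theorem \ref{T1}(a).

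\step3 \emph{Bijectivity and order.}

Theorem \ref{T1} applies to every semigroup in the target set, since $\fS_p\subset\fS_1$ and AL-spaces do not contain $c_0$. It gives both injectivity and surjectivity.

If $\Gamma_1\le\Gamma_2$, the Neumann series in \eqref{krein} gives $0\le R(\la,A_{\Gamma_1})\le R(\la,A_{\Gamma_2})$ for large $\la$. Hence $T_{\Gamma_1}\le T_{\Gamma_2}$ by the exponential formula. Conversely, let $T_{\Gamma_1}\le T_{\Gamma_2}$ and $z\in Z_+$. Put
\[
w_\mu:=G\mu\big(R(\mu,A_{\Gamma_2})-R(\mu,A_{\Gamma_1})\big)z.
\]
Then $D_\mu w_\mu\ge0$ by \eqref{RR}, and $w_\mu\to\Gamma_2z-\Gamma_1z$ by \eqref{formula}. Lemma \ref{Lbasic}(b) gives $\Gamma_1z\le\Gamma_2z$. \qed

\subsection{Proof of Theorem \ref{T3}}
(a) One implication is contained in Theorem \ref{T1}. For the other we use the classical construction of a mass-preserving extension of a Markov chain \cite{Feller,Reuter}.

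Rescale so that $T$ is contractive, and let $\ell\in X'$ be the functional that equals the norm on $X_+$. Suppose that Assumption \ref{A2} fails. By the uniform boundedness principle there is $v_0\ge0$ such that $m(\la):=\la\|D_\la v_0\|>0$ is unbounded as $\la\to\infty$. Let $\cA$ be the restriction of $\tA$ to
\[
D(\cA):=\{z\in Z: Gz\in\R v_0,\ \ell(\tA z)=0\}.
\]
Note that $\ell(\tA D_\la v_0)=m(\la)$. By \eqref{dec}, $\la-\cA$ is invertible for $\la>0$, with
\[
R(\la,\cA)x=R(\la,A)x+\frac{\ell(x-\la R(\la,A)x)}{m(\la)}\,D_\la v_0.
\]
Contractivity gives $R(\la,\cA)\ge R(\la,A)$. Also $\ell(\la R(\la,\cA)x)=\ell(x)$, so $\la R(\la,\cA)$ is a contraction. Finally,
\[
\|\la R(\la,\cA)x-\la R(\la,A)x\|=|\ell(x-\la R(\la,A)x)|\to0,
\]
so $D(\cA)$ is dense. By the Hille--Yosida theorem, $\cA$ generates a semigroup $\cT\in\fS$. For $0\le x\in D(\cA)$, Step 1 of the proof of Theorem \ref{T1} gives $G\cT(t)x\in[0,\infty)v_0$. Hence $\int_0^1\|G\cT(t)x\|\dd t=\|G\int_0^1\cT(t)x\dd t\|\le c\|x\|$, and $\cT\in\fS_1$.

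Suppose that $\cA=A_\Gamma$ with $\Gamma\ge0$. Since $D_1v_0/m(1)-D_\mu v_0/m(\mu)\in D(\cA)$,
\[
\frac{(G-\Gamma)D_1v_0}{m(1)}=\frac{v_0-\Gamma D_\mu v_0}{m(\mu)}.
\]
The numerator on the right is bounded for $\mu\ge1$, because $0\le\Gamma D_\mu v_0\le\Gamma D_1v_0$. Thus $(G-\Gamma)D_1v_0=0$, that is, $D_1v_0\in D(\cA)$. This contradicts $m(1)>0$.

\medskip
For (b) and (c) we use the transport system of Lemma \ref{Lmodel} and its notation. We also use the following standard construction. If $\phi\in V'_+$ and $e\in V_+$, then $v\mapsto\sup_k\phi(v\wedge ke)$, defined for $v\ge0$, extends to a positive functional $\phi_{[e]}$. It agrees with $\phi$ at $e$ and vanishes on vectors disjoint from $e$. For disjoint $e_n\ge0$ we have $\sum_n\phi_{[e_n]}\le\phi$.

\medskip
(b) Let $e_0,e_1,\dots$ be disjoint positive vectors equivalent to the unit basis of $c_0$. Choose $\phi\in V'_+$ with $\phi(e_0)=1$ and $\phi(e_n)=0$ for $n\ge1$. Define $P\in\cL(Z,V)$ by
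\[
Pz:=\sum_{n\ge1}\big(z^\phi(1/n)-z^\phi(0)\big)e_n.
\]
The series converges because $z^\phi$ is continuous. We have
\[
PD_\la v=-\phi(v)w_\la,\qquad w_\la:=\sum_{n\ge1}(1-e^{-\la/n})e_n.
\]
Since $\phi\circ P=0$, we get $PD_\la P=0$. So \eqref{krein} gives $R(\la,A_P)=R(\la,A)+D_\la PR(\la,A)$.

For $f\in X$, let $y_n(t):=f^\phi(1/n-t)$ for $0<t<1/n$, and $y_n(t):=0$ for other real $t$. Put $h_n(t):=y_n(t-\cdot)\in L^1(\R_+)$. Then $h_n$ is continuous, and $\|h_n(t)\|_{L^1}\le\int_0^{1/n}|f^\phi|\to0$. By \eqref{tensor}, the series
\[
\cT(t)f:=T(t)f+\sum_{n\ge1}h_n(t)\otimes e_n
\]
converges uniformly in $t$. It defines a bounded, strongly continuous family with $\cT(t)\ge T(t)$. Moreover $\hat h_n(\la)=\hat y_n(\la)e^{-\la\,\cdot}$ and $\hat y_n(\la)=(R(\la,A)f)^\phi(1/n)$. So the Laplace transform of $\cT$ is $R(\la,A_P)$. By \cite[Thm.~3.1.7]{ABHN}, $\cT\in\fS$ and its generator is $A_P$.

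Suppose that $A_P=A_\Gamma$ with $\Gamma\in\fG$. The operator $G-P$ is surjective and has the same kernel as $G-\Gamma$. Hence $G-\Gamma=S(G-P)$ for some $S\in\cL(V)$, and therefore
\[
v-\Gamma D_\la v=S(v+\phi(v)w_\la),\qquad v\in V.
\]
Letting $\la\to\infty$ shows that $Sv=v$ whenever $\phi(v)=0$. In particular $Sw_\la=w_\la$. Taking $v=e_0$, we find that $w_\la=e_0-Se_0-\Gamma D_\la e_0$ converges in norm. This is impossible in $c_0$, because the coordinates of $w_\la$ with $n\ge1$ all tend to $1$.

\medskip
(c) Let $(e_n)_{n\ge1}$ be disjoint positive vectors equivalent to the unit basis of $\ell^1$. By the Hahn--Banach theorem, some functional equals $1$ at every $e_n$. Its modulus $\phi$ satisfies $\phi(e_n)\ge1$. Then $\phi_n:=\phi_{[e_n]}/\phi(e_n)$ satisfies $\phi_n(e_k)=\delta_{nk}$ and $\sum_n\phi_n\le\phi$. By Lemma \ref{Lmodel},
\begin{equation}\label{sum}
\sum_n\|f^{\phi_n}\|_{L^1}\le\phi(J|f|)\le\|\phi\|\,\|f\|,\qquad f\in X.
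\end{equation}
Define
\[
\Gamma z:=2\sum_{n\ge1}z^{\phi_n}(1/n)\,e_n.
\]
Since $|z^{\phi_n}(1/n)|\le\|(\tA z)^{\phi_n}\|_{L^1}$, \eqref{sum} shows that $\Gamma\in\cL(Z,V)$. Clearly $\Gamma\ge0$. For $x\in D(A)$ we have $\int_0^\infty|(T(t)x)^{\phi_n}(1/n)|\dd t\le\|x^{\phi_n}\|_{L^1}$, so $\Gamma$ is $L^1$-admissible by \eqref{sum}. By dominated convergence,
\[
\Gamma D_\la v=2\sum_ne^{-\la/n}\phi_n(v)e_n\to0.
\]
Thus $\Gamma\in\fG_1$. However, $\Gamma D_\la e_n=e_n$ for $\la=n\log2$. So $n\log2$ is an eigenvalue of $A_\Gamma$ for every $n$, and $A_\Gamma$ is not a generator. \qed

\begin{remark}
For $V=\ell^1$, the example in (c) is the system $\partial_tz_n+\partial_\xi z_n=0$, $z_n(t,0)=2z_n(t,1/n)$ on $L^1(\R_+;\ell^1)$. It satisfies all hypotheses of \cite[Thm.~2.1]{EZZ} with $p=1$.
\end{remark}

\section{Application: heat semigroups above the Neumann semigroup and their ISS}\label{S5}

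Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. The Neumann heat kernel $k_t(x,y)$ is nonnegative and continuous on $(0,\infty)\times\Ob\times\Ob$. It is symmetric and has integral $1$ in $y$. It defines a $C_0$-semigroup $T$ on $X:=L^1(\Omega)$, and also one on $C(\Ob)$. The generator of the latter acts as $\Delta$ on a dense domain $\cD$, which contains the constants and $C_c^\infty(\Omega)$. For $\la>0$ and a finite measure $\sigma$ on $\Ob$, write
\[
g_\la\sigma(x):=\int_{\Ob}\int_0^\infty e^{-\la t}k_t(x,y)\dd t\,\sigma(\mathrm dy).
\]

Let $V:=M(\partial\Omega)$ be the AL-space of finite signed Borel measures on $\partial\Omega$. Let $Z$ consist of those $z\in L^1(\Omega)$ with $\Delta z\in L^1(\Omega)$ for which there is $m\in V$ such that
\begin{equation}\label{green}
\int_\Omega(\varphi\Delta z-z\Delta\varphi)\dd x=\int_{\partial\Omega}\varphi\dd m,\qquad\varphi\in\cD.
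\end{equation}
The measure $m$ is unique. It is the normal derivative of $z$, and we denote it by $\partial_{\mathbf n}z$. Where the limit exists, put
\[
z^*(x):=\lim_{t\downarrow0}\int_\Omega k_t(x,y)z(y)\dd y,\qquad x\in\Ob.
\]

Let $\mathfrak M$ be the set of finite positive Borel measures $\beta$ on $\Ob\times\partial\Omega$ whose first marginal $\beta_1$ has a bounded potential $g_1\beta_1$. For $\beta\in\mathfrak M$ and Borel sets $E\subset\partial\Omega$, define
\[
(\Gamma_\beta z)(E):=\int_{\Ob\times E}z^*(x)\,\beta(\mathrm dx,\mathrm dy),\qquad
(H_\beta(\la)m)(E):=\int_{\Ob\times E}g_\la m(x)\,\beta(\mathrm dx,\mathrm dy).
\]
The proof below shows that these are bounded operators $Z\to V$ and $V\to V$. The condition $\partial_{\mathbf n}z=\Gamma_\beta z$ says that heat enters at $y$ in proportion to the temperature at $x$.

Nonlocal Robin conditions of this type are known to generate semigroups under suitable hypotheses \cite{AKK}. Measures on a product space also describe killing transformations of Markov processes \cite{Ying}. The next theorem shows that on $L^1$ there are no other heat semigroups above $T$. It assumes no symmetry, contractivity or boundary regularity of the dominating semigroup.

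\begin{theorem}\label{T4}
The following are equivalent for an operator $\cA$ on $L^1(\Omega)$.
\begin{itemize}
\item[(i)] $\cA$ is a restriction of the distributional Laplacian and generates a $C_0$-semigroup $\cT\ge T$.
\item[(ii)] $\cA$ is the Laplacian on $\{z\in Z:\partial_{\mathbf n}z=\Gamma_\beta z\}$, where $\beta\in\mathfrak M$ and $r(H_\beta(\la))<1$ for some $\la>0$.
\end{itemize}
In this case $\beta$ is unique. Moreover, for $b>0$, the system
\[
\partial_tz=\Delta z-bz,\qquad\partial_{\mathbf n}z=\Gamma_\beta z+w
\]
is exponentially ISS, that is, $\|z(t)\|\le ce^{-\varepsilon t}\|z(0)\|+c\|w\|_{L^\infty(0,t;V)}$ for some $c,\varepsilon>0$, if and only if $r(H_\beta(b))<1$.
\end{theorem}

\begin{proof}
Take $\tA:=\Delta$ and $G:=\partial_{\mathbf n}$ on $Z$. The space $Z$ is complete, because \eqref{green} passes to limits. Let $\la>0$, $f\in X$ and $m\in V$. The conditions $z\in Z$, $(\la-\Delta)z=f$, $Gz=m$ are equivalent to
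\[
\int_\Omega z(\la-\Delta)\varphi\dd x=\int_\Omega\varphi f\dd x+\int_{\partial\Omega}\varphi\dd m,\qquad\varphi\in\cD.
\]
Since $(\la-\Delta)\cD=C(\Ob)$ and the kernel is symmetric, this means $z=g_\la(f\,\mathrm dx+m)$. Thus $\tA|_{\ker G}$ generates $T$, $G$ is surjective, $D_\la m=g_\la m$, and $\la\|D_\la\|=1$. Also $\la D_\la m\,\mathrm dx\to m$ weak$^*$ in $C(\Ob)'$. Hence Assumptions \ref{A1} and \ref{A2} hold.

\step1 \emph{Under {\rm(i)}, $D(\cA)\subset Z$.} Let $0\le z\in D(\cA)$ and $0\le\varphi\in\cD$. By symmetry of the kernel,
\[
\int_\Omega(\varphi\Delta z-z\Delta\varphi)\dd x=\lim_{t\downarrow0}\frac1t\int_\Omega\varphi\,(\cT(t)z-T(t)z)\dd x\ge0.
\]
The space $\cD$ is dense in $C(\Ob)$ and contains the constants. So the left-hand side is integration of $\varphi$ against a finite positive measure on $\Ob$. This measure vanishes on $C_c^\infty(\Omega)$, hence is carried by $\partial\Omega$. Therefore $z\in Z$. Positive vectors span $D(\cA)$, because the resolvent is positive. Thus (i) describes exactly the generators of the semigroups in $\fS$.

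\step2 \emph{If $\beta\in\mathfrak M$, then $\Gamma_\beta\in\fG$.} Write $z\in Z$ as $g_1\sigma$, with $\sigma=(z-\Delta z)\,\mathrm dx+Gz$. Then
\[
\int_\Omega k_t(x,y)z(y)\dd y=e^t\int_t^\infty e^{-s}\int_{\Ob}k_s(x,y)\,\sigma(\mathrm dy)\dd s.
\]
So $z^*=g_1\sigma$ wherever $g_1|\sigma|$ is finite. By symmetry,
\[
\int g_1|\sigma|\dd\beta_1=\int g_1\beta_1\dd|\sigma|\le\|g_1\beta_1\|_\infty\|z\|_Z.
\]
Hence $\Gamma_\beta$ is well defined and bounded. It is positive by the definition of $z^*$. The same computation gives $(g_\la m)^*=g_\la m$ for $m\ge0$, so $\Gamma_\beta D_\la=H_\beta(\la)$. By dominated convergence, $\|H_\beta(\la)m\|\le\int g_\la|m|\dd\beta_1\to0$.

\step3 \emph{Every $\Gamma\in\fG$ equals $\Gamma_\beta$ for a unique $\beta\in\mathfrak M$.} As $\cD\subset Z$ contains the constants, $\Gamma|_\cD$ extends to a positive operator $C(\Ob)\to V$. Every positive bilinear form on $C(\Ob)\times C(\partial\Omega)$ is given by a unique finite positive measure on the product \cite{Fremlin}. So there is a unique $\beta$ with
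\[
\int_{\partial\Omega}h\dd(\Gamma\varphi)=\int\varphi(x)h(y)\,\beta(\mathrm dx,\mathrm dy),\qquad\varphi\in\cD,\ h\in C(\partial\Omega).
\]
For $0\le f\in C(\Ob)$ this gives $\int_\Omega f\,g_1\beta_1\dd x=\|\Gamma R(1,A)f\|\le c\|f\|_{L^1}$. Hence $g_1\beta_1\le c$ almost everywhere, and so everywhere on $\Ob$ by lower semicontinuity. Thus $\beta\in\mathfrak M$. The operators $\Gamma$ and $\Gamma_\beta$ agree on the core $\cD=R(1,A)C(\Ob)$ of $A$, hence on $D(A)$. By Lemma \ref{Lbasic}(a), they agree on $Z$.

\medskip
The equivalence and the uniqueness now follow from Theorem \ref{T2}(c). By \eqref{est}, exponential ISS is equivalent to $\omega_0(\cT)<b$. By \eqref{growth}, this is equivalent to $r(H_\beta(b))<1$.
\end{proof}

\begin{remark}
We have $\|H_\beta(\la)\|=\sup_{y\in\partial\Omega}g_\la\beta_1(y)$. If $d=1$, then $k_t\le c(1+t^{-1/2})$, so every finite positive $\beta$ satisfies the conditions in (ii).

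The same description holds for the three heat equations with three delay lines in \cite[Sect.~5]{EZZ}. There $V=\R^6$, and $Z$ is a dense subspace of the continuous functions on six compact intervals which contains the constants. A positive $\Gamma$ is therefore a $6\times6$ matrix of finite positive measures. The functions $D_\la v$ tend boundedly to $0$, except at the endpoint $\theta=0$ of each delay interval. So $\Gamma\in\fG$ exactly when there is no atom at these three endpoints, and then $\|\Gamma D_\la\|\to0$. By Theorem \ref{T2}(c), these matrices parametrize all of $\fS$.
\end{remark}

\section{Conclusion}\label{S6}

Under Greiner's condition and the natural order on the boundary space, positive feedbacks with zero feedthrough produce every dominating semigroup whose boundary values are $L^1$-admissible. If the boundary space does not contain $c_0$, they produce every dominating semigroup whose generator is a restriction of $\tA$. In both cases the small-gain condition and well-posedness for $L^1$-inputs follow automatically. Two questions are not settled here. When $V$ is not an AL-space, we do not characterize all $\Gamma\in\fG$ for which $A_\Gamma$ is a generator. We also do not know whether quasi-contractivity can be removed from Theorem \ref{T3}(a).

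\appendix
\section{A transport system with a prescribed boundary space}\label{App}

Let $V$ be a Banach lattice, and let $X$ be the completion of $L^1(\R_+;V)$ for the lattice norm
\[
\|f\|:=\Big\|\int_0^\infty|f(\xi)|\dd\xi\Big\|_V.
\]
Write $h\otimes v$ for the function $\xi\mapsto h(\xi)v$. For finitely many disjoint $e_n\in V_+$ and $h_n\in L^1(\R_+)$,
\begin{equation}\label{tensor}
\Big\|\sum_nh_n\otimes e_n\Big\|=\Big\|\sum_n\|h_n\|_{L^1}e_n\Big\|_V.
\end{equation}
The right shift extends to a positive isometric $C_0$-semigroup $T$ on $X$, with generator $A$. The integral extends to a positive contraction $J:X\to V$. For $\phi\in V'_+$, the map $f\mapsto\phi\circ f$ extends to a positive operator $f\mapsto f^\phi$ from $X$ to $L^1(\R_+)$.

\begin{lemma}\label{Lmodel}
There are a closed extension $\tA$ of $A$ and an operator $G$, continuous for the graph norm, that satisfy Assumptions \ref{A1} and \ref{A2} with $D_\la v=e^{-\la\,\cdot}\otimes v$. For $\phi\in V'_+$, $f\in X$ and $z\in Z$ we have
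\[
\|f^\phi\|_{L^1}\le\phi(J|f|),\qquad z^\phi\in W^{1,1}(\R_+),\qquad(z^\phi)'=-(\tA z)^\phi,\qquad z^\phi(0)=\phi(Gz).
\]
\end{lemma}

\begin{proof}
The inequality holds on $L^1(\R_+;V)$ and extends by density. The map $f\mapsto f^\phi$ intertwines $T$ with the scalar right shift. Hence, for $x\in D(A)$, we have $x^\phi\in W^{1,1}(\R_+)$, $x^\phi(0)=0$ and $(x^\phi)'=-(Ax)^\phi$.

Put $\varepsilon_\la v:=e^{-\la\,\cdot}\otimes v$. By what was just shown, $\varepsilon_1v\in D(A)$ only if $v=0$. On $Z:=D(A)\oplus\varepsilon_1V$ define
\[
\tA(x+\varepsilon_1v):=Ax+\varepsilon_1v,\qquad G(x+\varepsilon_1v):=v.
\]
The assertions about $z^\phi$ follow. The norm of $Z$ is equivalent to $\|x\|+\|Ax\|+\|v\|$, so $Z$ is complete. Since $JT(t)=J$, we have $JA=0$, and so $G=J\tA$. Thus the norm of $Z$ is equivalent to the graph norm, and $\tA$ is closed.

Direct integration gives $\varepsilon_\la v=\varepsilon_1v-(\la-1)R(\la,A)\varepsilon_1v$ for $\la>0$. Hence $\varepsilon_\la v\in Z$, $G\varepsilon_\la v=v$ and $(\la-\tA)\varepsilon_\la v=0$. So $D_\la=\varepsilon_\la$. Finally, $\la\|D_\la v\|=\|v\|$, and $D_\la v\ge0$ if and only if $v\ge0$.
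\end{proof}

\end{document}
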